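# The Exact Maximin Power of High-Dimensional Location Tests with Order $\sqrt n$ Oblivious Outliers in Elliptical Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best power that a location test can guarantee when the dimension is proportional to the sample size $n$ and up to $\kappa\sqrt n$ observations are outliers. The clean data follow a normal scale mixture whose inverse radius has an exponential moment, so the tails may be arbitrarily heavy. The shape matrix is the identity plus a fixed, known number of pervasive factors. The outliers are arbitrary but oblivious, that is, independent of the clean observations. For local alternatives of size $n^{-1/4}$ orthogonal to the factors, the asymptotic maximin power over all tests is $\Phi(\Lambda_*-z_{1-\alpha})$, where $\Lambda_*$ is the value of an explicit convex program. One test attains this power without knowing the radial law or the loadings, and its null limit is standard normal whatever the outliers are. The test is randomized and requires a search over subsets.

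## 1 Introduction

A robust location test should keep its level and as much power as possible when some observations do not follow the model. For one-dimensional problems there is an exact theory. Huber (1965) and Huber and Strassen (1973) found maximin tests between contamination neighborhoods. Rieder (1978) found the limiting maximin power when the contaminated fraction has order $n^{-1/2}$. This paper proves a theorem of that kind when the dimension $p$ is proportional to $n$.

One line of high-dimensional research gives exact local power, but for uncontaminated data. It includes the quadratic tests of Bai and Saranadasa (1996) and Chen and Qin (2010), the ridge tests of Chen et al. (2011) and Li et al. (2020), and the sign tests of Wang, Peng and Li (2015) and Feng, Liu and Ma (2021). Our starting point is Feng, Zhou and Wang (2026). They combine the spatial median with a ridge inverse of the spatial-sign covariance matrix $\widehat R$, and they derive its local power under heavy tails and pervasive factors.

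Protection against heavy tails does not give protection against outliers. If $k$ observations share a spatial sign $u$, then $\widehat R\succeq(kp/n)uu^\top$, so $u^\top(\widehat R+\rho I)^{-1}u\le n/(kp)$. A few outliers in the direction of the signal therefore make the ridge inverse discount that direction.

A second line allows outliers, but gives rates. It begins with Diakonikolas, Kane and Stewart (2017). Narayanan (2022) treats outliers chosen after the clean data are seen, and Tang et al. (2026) consider non-Gaussian data. The closest work is Canonne et al. (2023). They find, up to logarithmic factors, the sample complexity of testing the mean of $N(\theta,I)$ with oblivious outliers. When $p\asymp n$ and $\|\theta\|\asymp n^{-1/4}$, their result places the critical number of outliers at $\sqrt n$, again up to logarithms. It does not say what power is possible there or which test achieves it. To our knowledge, both questions were open even for $N(\theta,I)$.

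We answer them in an elliptical factor model with spherical idiosyncratic noise. First, we construct a statistic whose null limit is unaffected by $\kappa\sqrt n$ oblivious outliers. Second, we compute its worst-case local power. Third, we prove that no test does better, even one that knows the radial law and the loadings. Fourth, we quantify the loss: every $\kappa>0$ costs power, and no finite $\kappa$ removes it all.

The main new device is a ridge transformation of a small block of the Gram matrix. It turns arbitrary outliers into nearly orthogonal ones, while essentially preserving their independence from the clean data. Each outlier then acts only through its weight and its alignment with the signal.

Several ideas are borrowed. Canonne et al. (2023) also reduce to well-behaved outliers, by filtering. They use the first two moments of essentially the scores defined below, and they prove lower bounds by likelihood-ratio calculations. Our passage from a second moment to exact power follows the principle of small subgraph conditioning (Janson, 1995).

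Section 2 gives the test, its null law and its power. Section 3 gives the matching bound, and Section 4 concludes. Proofs are in Appendices A–D.

## 2 Methodology and asymptotic theory

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_j$ for the $j$th singular value, and $L=\log n$. The variable $\zeta$ is standard normal, with distribution function $\Phi$ and quantiles $z_q$. Observations are the rows of data matrices, and $Y_J$ denotes the rows in $J$.

### 2.1 Contaminated elliptical location model

The clean observations are i.i.d. copies of
$$X^{\rm c}=\theta+R(Z+Af),\qquad Z\sim N(0,I_p),\quad f\sim N(0,I_r),\tag{2.1}$$
where $R>0$, $Z$ and $f$ are independent. We test $H_0:\theta=0$.

**Assumption 1.**

1. The law of $\xi=1/R$ does not depend on $n$, and $\mathbb Ee^{t\xi}<\infty$ for some $t>0$.
2. $p/n\to c\in(0,\infty)$.
3. The number $r\ge0$ is fixed and known. The eigenvalues of $A^\top A/p$ lie in a fixed interval $[\tau_-,\tau_+]\subset(0,\infty)$.
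4. We observe $X_i=X_i^{\rm c}$ except on a set of at most $k=\lfloor\kappa\sqrt n\rfloor$ indices, where $\kappa>0$ is fixed. This set and the values on it are deterministic and otherwise arbitrary.

The outliers may depend on $\theta$, $A$, the radial law and the test. By conditioning, they may also be random and mutually dependent, provided they are independent of the clean data and of the test's randomization. The model includes the Gaussian law, every multivariate $t$ law, and compound symmetry with an unknown correlation in $(0,1)$.

Put $\gamma^2=\mathbb E\xi^2$. Call $x=\xi/\gamma$ the *mark* of an observation, and let $\mu$ be its law. For fixed $\delta>0$, the alternatives are
$$\Theta_n=\{\theta:\ A^\top\theta=0,\ \ \delta\le n\gamma^2\|\theta\|^2/\sqrt p\le\log n\}.$$
For a given radial law, $\mathcal M_0$ and $\mathcal M_1$ denote the sets of laws of the data with $\theta=0$ and $\theta\in\Theta_n$, respectively. The loadings and outliers range over all choices allowed by Assumption 1.

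### 2.2 Spatial signs and ridge cleaning

Let $K=\lfloor L\rfloor$ and $N=\lfloor n/(K+2)\rfloor$. Form two pilot folds and $K$ main folds $I_1,\dots,I_K$, each of size $N$.

*Factor removal.* Let $P$ have rows $\sqrt pX_i/\|X_i\|$ for $i$ in the first pilot fold, with $0/0=0$. Delete $k$ rows so as to minimize $\sigma_{r+1}$. Let $\widehat\Pi$ project onto the leading $r$ right singular vectors of the remaining matrix.

*Signs and weights.* For the other folds put $X_i'=(I-\widehat\Pi)X_i$ and
$$Y_i=\sqrt pX_i'/\|X_i'\|,\qquad w_i=\min\{\sqrt p/\|X_i'\|,\,L^2\}.$$
If $\|X_i'\|\le\|X_i\|/L^2$, set $Y_i=0$ and $w_i=0$ instead.

*Ridge cleaning.* Let $Y$ collect the rows in the main folds, and put $C=YY^\top/p$. For an index set $F$, let $\Gamma_F$ agree with $C$ on $F\times F$ and with the identity elsewhere. Among sets with $|F|\le k$, let $\widehat F$ minimize
$$\omega(F)=\max_v\frac{|v^\top(C-\Gamma_F)v|}{v^\top(I+C)v},$$
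where $v\ne0$ has at most $2k$ nonzero entries. Draw a matrix $Z'$ with independent $N(0,I-\widehat\Pi)$ rows, and define
$$H_F=2(I+\Gamma_F)^{-1},\qquad\widetilde Y=H_{\widehat F}Y+(I-H_{\widehat F})Z'.$$
Rows outside $\widehat F$ are unchanged. The transformation is chosen for the identity
$$H_F\Gamma_FH_F+(I-H_F)^2=I.\tag{2.2}$$

*Scores.* With sums running over the main folds, put
$$\widetilde S_\ell=\sum_{j\notin I_\ell}w_j\widetilde Y_j,\qquad\widetilde z_i=\langle\widetilde Y_i,\widetilde S_\ell\rangle/\|\widetilde S_\ell\|\quad(i\in I_\ell).$$

### 2.3 Null distribution and feasible calibration

After cleaning, an outlier has a mark $x$ and a score that is approximately $N(a,1)$, where $a$ measures its alignment with $\theta$. The outliers are summarized by the counting measure of the pairs $(x,a)$, divided by $\sqrt n$. Accordingly, let $\overline{\mathcal P}(c)$ be the set of nonnegative measures $\pi$ on $[0,\infty]\times\mathbb R$ with
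$$\int d\pi\le\kappa,\qquad\int a^2\,d\pi\le\delta\sqrt c.\tag{2.3}$$
The second constraint comes from Bessel's inequality for orthogonal outliers.

Let $\mathcal F$ consist of the functions $\varphi(z,x)=\chi(z,x)-\mathbb E\chi(\zeta,x)$ with $\chi\in C_c^\infty(\mathbb R\times(0,\infty))$. Write $\bar\varphi(a,x)=\mathbb E\varphi(\zeta+a,x)$. For a law $\nu$ with second moment one, and $x\sim\nu$ independent of $\zeta$, define
$$b_\nu(\varphi)=\tfrac12\mathbb E\{x\zeta\varphi(\zeta,x)\},\qquad v_\nu(\varphi)=\mathbb E\varphi(\zeta,x)^2-2b_\nu(\varphi)^2,$$
$$\mathcal J_{\nu,c}(\varphi)=v_\nu(\varphi)^{-1/2}\Big\{\delta b_\nu(\varphi)+\min_{\pi\in\overline{\mathcal P}(c)}\int\bar\varphi\,d\pi\Big\}.$$
The Cauchy–Schwarz inequality gives $v_\nu\ge2b_\nu^2$.

Let $\widehat\gamma^2$ be the mean of $w_i^2$ on the second pilot fold. Put $\widehat x_i=w_i/\widehat\gamma$, and let $\widehat\mu$ be the empirical law of $\widehat x_i$ on that fold. Fix a sequence $(\varphi_j)$ that is dense in $\mathcal F$ for the supremum norm. Among the $\varphi_j$ with $j\le n$, $\|\varphi_j\|_{C^2}\le L$ and $v_{\widehat\mu}(\varphi_j)\ge1/L$, let $\widehat\varphi$ maximize $\mathcal J_{\widehat\mu,p/n}$. With $\widehat b=b_{\widehat\mu}(\widehat\varphi)$ and $\widehat v=v_{\widehat\mu}(\widehat\varphi)$, the statistic is
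$$T_n=\frac1{\sqrt{n\widehat v}}\sum_i\{\widehat\varphi(\widetilde z_i,\widehat x_i)-\widehat b\,\widehat x_i\widetilde z_i\}.$$
Set $T_n=0$ if any step is undefined. Besides the data, the only inputs are $r$, $\kappa$ and $\delta$.

**Theorem 2.1.** *Under Assumption 1,*
$$\sup_{\mathbb P\in\mathcal M_0}\sup_t|\mathbb P(T_n\le t)-\Phi(t)|\to0.$$

The test rejects when $T_n>z_{1-\alpha}$. Its critical value needs no allowance for the outliers.

### 2.4 Local alternatives and power

Let $\mathcal P$ consist of the measures in $\overline{\mathcal P}(c)$ of the form $\mu(dx)\pi_x(da)$. For such a measure, and $x\sim\mu$, put
$$q_\pi(z,x)=\int(e^{az-a^2/2}-1)\,\pi_x(da),\qquad m_j(x)=\int a^j\,\pi_x(da),\qquad M=\mathbb E\{xm_1(x)\}.$$
If $\mathbb Eq_\pi(\zeta,x)^2<\infty$, define
$$\Lambda(\pi)^2=\frac{(\delta+2M)^2}2+\mathbb E\{m_1(x)-Mx\}^2+\sum_{j\ge2}\frac{\mathbb E\,m_j(x)^2}{j!}.\tag{2.4}$$
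Otherwise put $\Lambda(\pi)=\infty$. Finally, let
$$\Lambda_*=\inf_{\pi\in\mathcal P}\Lambda(\pi).$$

For Gaussian data $x\equiv1$, and the program becomes
$$\Lambda_*^2=\inf\Big\{\frac{(\delta+2m_1)^2}2+\sum_{j\ge2}\frac{m_j^2}{j!}:\ m_0\le\kappa,\ m_2\le\delta\sqrt c\Big\},$$
where the $m_j$ are the moments of a measure on the line. Outliers can cancel the first term by making $m_1$ negative, but they then increase the other terms.

**Theorem 2.2.** *Under Assumption 1, for every $t\in\mathbb R$,*
$$\liminf_n\inf_{\mathbb P\in\mathcal M_1}\mathbb P(T_n>t)\ge\Phi(\Lambda_*-t).$$

## 3 Maximin optimality

**Theorem 3.1.** *Let Assumption 1 hold, and fix $\alpha\in(0,1)$, the radial law and the sequence of loadings. Suppose that the tests $\mathcal T_n$ have asymptotic level $\alpha$ uniformly over the outliers. Then*
$$\limsup_n\ \inf_{\theta\in\Theta_n,\ \mathrm{outliers}}\mathbb E\,\mathcal T_n\le\Phi(\Lambda_*-z_{1-\alpha}).$$

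Together, the three theorems show that $\Phi(\Lambda_*-z_{1-\alpha})$ is the asymptotic maximin power. They also show that nothing is lost by not knowing the radial law and the loadings.

**Proposition 3.2.** *Fix $\delta$, $c$ and $\mu$.*

1. *For every $\kappa>0$, $0<\Lambda_*<\delta/\sqrt2$. As $\kappa\downarrow0$, $\Lambda_*\to\delta/\sqrt2$.*
2. *As $\kappa\to\infty$, $\kappa\Lambda_*\to\delta^2(\mathbb Ex^{4/3})^{3/2}/(4\sqrt2)$.*
3. *For Gaussian data, $\Lambda_*^2=\delta^2/2-\{2+o(1)\}\delta\kappa\sqrt{\log(1/\kappa)}$ as $\kappa\downarrow0$.*

Without outliers, the radial law enters the power only through $\mathbb ER^{-2}$, as it does for the inverse norm sign test. Part 2 shows that $\mathbb ER^{-4/3}$ also enters under heavy contamination. The signal-to-noise ratio is then proportional to $\|\theta\|^4$ rather than $\|\theta\|^2$.

## 4 Conclusion

With order $\sqrt n$ oblivious outliers, the maximin power in model (2.1) is determined by the convex program (2.4). The optimal test differs from Huber's clipped test in that the outliers enter only through the Gaussian smoothing $\bar\varphi$ of its score function. Only negative values of $\bar\varphi$ are penalized.

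Three questions remain open. We do not treat an unknown nonspherical bulk spectrum, which Feng, Zhou and Wang (2026) allow for clean data. We do not treat outliers chosen after the clean sample is seen. Finally, our test shows what is statistically attainable, but we give no polynomial-time version of it.

## Appendix A. The variational problem

Call $\pi\in\mathcal P$ *regular* if its mass is less than $\kappa$, its support is bounded, and $m_0$ is bounded.

**Lemma A.1.** *We have $\Lambda_*=\inf_{\pi\ \mathrm{regular}}\Lambda(\pi)=\sup_\varphi\mathcal J_{\mu,c}(\varphi)>0$, where the supremum is over $\varphi\in\mathcal F$ with $v_\mu(\varphi)>0$.*

*Proof.* A square-integrable $q_\pi$ has Hermite expansion $\sum_{j\ge1}m_j(x)\mathrm{He}_j(z)/j!$. Hence
$$\Lambda(\pi)^2=\delta^2/2+2\delta M+M^2+\mathbb Eq_\pi^2,\qquad M=\mathbb E(x\zeta q_\pi),\tag{A.1}$$
and $\mathbb Eq_\pi^2=\mathbb E\iint(e^{aa'}-1)\,\pi_x(da)\pi_x(da')$.

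Restrict $\pi$ to $\{x\le t,\ m_0(x)\le t\}$, then to $\{|a|\le t'\}$, and then multiply it by $1-\epsilon$. By dominated convergence, each step changes $q_\pi$ arbitrarily little in $L^2$. The second step uses $0\le q_\pi+m_0\in L^2$. This proves the first equality.

Suppose that $\Lambda(\pi)\to0$ along a sequence. Then $m_1\to-\delta x/2$ and $m_2\to0$ in $L^2(\mu)$. This contradicts $\mathbb E|m_1|\le(\kappa\mathbb Em_2)^{1/2}$, so $\Lambda_*>0$.

Put $G(\varphi,\pi)=\delta b_\mu(\varphi)+\int\bar\varphi\,d\pi$. We use the minimax theorem of Fan (1953). It allows the minimum and supremum to be exchanged for a function that is convex and continuous on a compact convex set in one argument, and concave in the other. The set $\overline{\mathcal P}(c)$ is convex and weakly compact, and $\bar\varphi$ is bounded and continuous. Therefore
$$\sup_{v_\mu(\varphi)\le1}\ \min_\pi G=\min_\pi\ \sup_{v_\mu(\varphi)\le1}G.\tag{A.2}$$

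Suppose that the supremum on the right is finite at $\pi$. Since $v_\mu(\varphi)\le\mathbb E\chi^2$, the signed measure
$$\int_a\{N(a,1)-N(0,1)\}(dz)\,\pi(dx,da)$$
has an $L^2$ density with respect to $N(0,1)\otimes\mu$. The part of $\pi$ whose marks are singular to $\mu$ therefore contributes nothing and can be discarded. We may thus assume that $\pi\in\mathcal P$ and $q_\pi\in L^2$.

Write $b=b_\mu(\varphi)$ and $\varphi=2bxz+\varphi^\perp$. Then
$$v_\mu(\varphi)=2b^2+\mathbb E(\varphi^\perp)^2,\qquad G=b(\delta+2M)+\mathbb E\{\varphi^\perp(q_\pi-Mx\zeta)\}.$$
The class $\mathcal F$ is dense among the $L^2$ functions that are centered given $x$. So the supremum equals $\Lambda(\pi)$, and both sides of (A.2) equal $\Lambda_*$. Homogeneity in $\varphi$ completes the proof. ∎

*Proof of Proposition 3.2.* (1) At $\pi=t\mu\otimes\delta_{-1}$, (A.1) equals $\delta^2/2-2\delta t\,\mathbb Ex+O(t^2)$. This gives the strict upper bound. If $\Lambda(\pi)\le\delta$, then $m_1$ is bounded in $L^2$, while $\mathbb E|m_1|\le(\kappa\delta\sqrt c)^{1/2}$. Splitting the expectation at a large value of $x$ shows that $M\to0$ as $\kappa\downarrow0$. This gives the limit.

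(2) Let $\pi_x$ put mass $m_0(x)=\kappa x^{4/3}/\mathbb Ex^{4/3}$ at $a(x)=-\delta x/\{2m_0(x)\}$, omitting those $x$ with $|a(x)|>1$. The omitted marks are $O(\kappa^{-3})$, so the first two terms of (2.4) are $O(\kappa^{-6})$. The constraints (2.3) hold for large $\kappa$. By dominated convergence, $\kappa^2\Lambda(\pi)^2\to\delta^4(\mathbb Ex^{4/3})^3/32$.

Conversely, near-minimizers have $\Lambda(\pi)\to0$, and so $m_1\to-\delta x/2$ in $L^2$. Hölder's inequality gives
$$\mathbb E|m_1|^{4/3}\le\mathbb E(m_0m_2)^{2/3}\le\kappa^{2/3}(\mathbb Em_2^2)^{1/3}.$$
Together with $\Lambda(\pi)^2\ge\mathbb Em_2^2/2$, this is the matching bound.

(3) Placing mass $\kappa$ at $-\sqrt{\log(1/\kappa)}$ gives the upper bound. Conversely, if $\Lambda(\pi)^2\le\delta^2/2$, then $M\le0$ and $\mathbb Eq_\pi^2\le2\delta|M|$. Put $t^2=(1+\epsilon)\log(1/\kappa)$ and $u=\int_{a<-t}|a|\,d\pi$, so that $|M|\le\kappa t+u$. Since $e^y/y$ increases for $y\ge1$,
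$$u^2\le t^2e^{-t^2}\iint e^{aa'}d\pi\,d\pi\le t^2\kappa^{1+\epsilon}\{2\delta(\kappa t+u)+\kappa^2\}.$$
Hence $u=o(\kappa)$. Now use $\Lambda(\pi)^2\ge\delta^2/2-2\delta|M|$ and let $\epsilon\downarrow0$. ∎

## Appendix B. Factor removal and ridge cleaning

Write $W\prec a_n$, or $W=O_\prec(a_n)$, if for all $\epsilon,m>0$ we have $\mathbb P(|W|>n^\epsilon a_n)\le n^{-m}$ for large $n$. All such bounds are uniform over $\mathcal M_0\cup\mathcal M_1$ and over the row index. Powers of $L$ are $O_\prec(1)$, $\xi_i\prec1$, and $\|\theta\|\prec n^{-1/4}$.

We use the following bound of Davidson and Szarek (2001, Theorem II.13). For $m\le d$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$.

**Lemma B.1.** *Put $V=(I-\widehat\Pi)A$. Then $\|V\|\prec1$ and $\|\widehat\Pi\theta\|\prec n^{-1/2}\|\theta\|$. There is a matrix $V^\circ$ such that*
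$$\|V-V^\circ\|\prec n^{-1/4},\qquad\|V^{\circ\top}\theta\|\prec n^{-1/2}\|\theta\|,\qquad\|V^{\circ\top}Y_j\|\prec1$$
*for every outlier $j$ in the main folds.*

*Proof.* Assume $r\ge1$, and let $\Pi$ project onto the range of $A$. Let $P^\circ$ have rows $s_i(Z_i+Af_i)$, with $s_i=\sqrt p/\|Z_i+Af_i\|$, for all $i$ in the first pilot fold. Since $s_i+s_i^{-1}\prec1$, we have $n/\sigma_r(P^\circ)\prec1$ and $\|P^\circ(I-\Pi)\|\prec\sqrt n$. The projector $\Pi^\circ$ onto its leading $r$ right singular vectors therefore satisfies
$$\|\Pi^\circ-\Pi\|\prec n^{-1/2},\qquad\|P^\circ(I-\Pi^\circ)\|\prec\sqrt n.$$

For clean rows, $\|P_i-P_i^\circ\|\prec n^{-1/4}$. Let $J$ be the set of retained rows and $J'$ its clean part, which omits at most $2k$ rows of the fold. Deleting all outliers is a feasible choice, so $\|P_J(I-\widehat\Pi)\|\prec\sqrt n$. It follows that $\|P^\circ_{J'}\Pi^\circ(I-\widehat\Pi)\|\prec\sqrt n$. Also, $\sigma_r(P^\circ_{J'}\Pi^\circ)\ge\sigma_r(P^\circ)-\sqrt{2kp}$. Hence $\|\widehat\Pi-\Pi^\circ\|\prec n^{-1/2}$ and $\|P^\circ(I-\widehat\Pi)\|\prec\sqrt n$. The first two assertions follow.

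To sharpen the bound, write
$$P^{\circ\top}P^\circ=P_J^\top P_J-P_{J\setminus J'}^\top P_{J\setminus J'}+(P_{J'}^{\circ\top}P_{J'}^\circ-P_{J'}^\top P_{J'})+P_{J'^c}^{\circ\top}P_{J'^c}^\circ.$$
After left multiplication by $I-\widehat\Pi$, the four terms have norms of order $n$, $\sqrt{nkp}$, $n^{5/4}$ and $\sqrt{nkp}$ in the sense of $\prec$. Dividing by $\sigma_r(P^\circ)^2$ gives $\|\widehat\Pi-\Pi^\circ\|\prec n^{-3/4}$.

Take $V^\circ=(I-\Pi^\circ)A$, so that $\|V-V^\circ\|\prec n^{-1/4}$. We have $\|\Pi V^\circ\|\prec n^{-1/2}$, and the law of $V^\circ$ is invariant under rotations that fix the range of $A$ pointwise. Thus $\|V^{\circ\top}v\|\prec n^{-1/2}\|v\|$ for every deterministic $v$. Since $V^{\circ\top}\Pi^\circ=0$, the same bound holds for $V^{\circ\top}(I-\widehat\Pi)v$. Apply these bounds to $\theta$ and to $X_j$, recalling that $Y_j=0$ unless $\|X_j'\|>\|X_j\|/L^2$. ∎

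From now on we condition on the pilot folds and work in the range of $I-\widehat\Pi$. We keep the symbol $Z_i$ for the projected noise, and put $\vartheta=\gamma(I-\widehat\Pi)\theta$ and $u_i=w_i/\gamma$. Except with probability smaller than any power of $n$, no clean row is capped or set to zero. Clean rows then satisfy
$$Y_i=(1+\eta_i)(Z_i+x_i\vartheta+Vf_i),\qquad u_i=(1+\eta_i)x_i,\tag{B.1}$$
where $\eta_i=-(\|Z_i\|^2-p)/(2p)+O_\prec(n^{-1})\prec n^{-1/2}$. In particular, $\|Y_i-Z_i\|\prec1$.

Let $B$ be the set of outliers in the main folds. Define
$$Y^*=H_BY+(I-H_B)Z',\qquad Q=(I+\Gamma_B)^{-1/2}(Y-Z').$$
The matrix $Y^*$ is the result of cleaning with $B$ known. Its clean rows equal those of $Y$. Its rows in $B$ are independent of the clean data in the main folds. Both $\|Y^*\|$ and $\|Q\|$ are $O_\prec(\sqrt n)$.

**Lemma B.2.** *We have $\|Y_B^*Y_B^{*\top}/p-I\|\prec n^{-1/4}$. Moreover, $\widetilde Y-Y^*=DQ$, where $\|D\|\prec n^{-1/4}$ and $D$ is supported on $J\times J$, with $J=\widehat F\cup B$.*

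*Proof.* We have $\|(H_BY)_B\|\le\sqrt p$ and $\|Z_B'Z_B'^\top/p-I\|\prec n^{-1/4}$. The projection of $Z_B'$ onto the row space of $Y_B$ has norm $O_\prec(\sqrt k)$. The first assertion now follows from (2.2).

Let $v=v_B+v_G$ be a $2k$-sparse vector, split into its outlying and clean parts. By (B.1), the Gaussian singular value bound and a union bound over supports, uniformly in $v$,
$$\big|\|Y^\top v_G\|^2/p-\|v_G\|^2\big|\prec n^{-1/4}\|v_G\|^2.$$
By the same argument, the projection of $Y^\top v_G$ onto the fixed row space of $Y_B$ has norm $O_\prec(\sqrt k)\|v_G\|$. Therefore
$$|v^\top(C-\Gamma_B)v|\prec n^{-1/4}\{\|v_G\|^2+\|v_G\|(v_B^\top Cv_B)^{1/2}\}\prec n^{-1/4}v^\top\Gamma_Bv.$$
It follows that $\omega(\widehat F)\le\omega(B)\prec n^{-1/4}$.

Apply these two bounds to vectors supported on $J$. They show that
$$E=(I+\Gamma_B)^{-1/2}(\Gamma_{\widehat F}-\Gamma_B)(I+\Gamma_B)^{-1/2},$$
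which is supported on $J\times J$, has norm $O_\prec(n^{-1/4})$. Take $D=2(I+\Gamma_B)^{-1/2}\{(I+E)^{-1}-I\}$. ∎

## Appendix C. Expansion of the statistic

Put $n_0=(K-1)N$ and
$$\delta_n=\frac{KN\sqrt{n_0}\,\|\vartheta\|^2}{\sqrt{np}},\qquad a_i=\sqrt{n_0/p}\,\langle Y_i^*,\vartheta\rangle\quad(i\in B).$$
Lemmas B.1 and B.2 give, with probability tending to one,
$$\delta_n=\{1+o(1)\}\frac{n\gamma^2\|\theta\|^2}{\sqrt p},\qquad\sum_{i\in B}a_i^2\le\{1+o(1)\}\delta_n\sqrt p.\tag{C.1}$$

**Proposition C.1.** *Let $\psi(z,x)=\varphi(z,x)+b'xz$ be determined by the pilot folds, with $\varphi\in\mathcal F$ and $|b'|+\|\varphi\|_{C^2}\le L^3$. Put $b=\mathbb E\{x\zeta\psi(\zeta,x)\}$ for $x\sim\mu$, and suppose that $\mathbb E\psi^2+b^2\to1$. Then*
$$\frac1{\sqrt n}\sum_i\psi(\widetilde z_i,u_i)=T^0+b\delta_n+\frac1{\sqrt n}\sum_{i\in B}\{\bar\psi(a_i,u_i)+bu_ia_i\}+O_\prec(n^{-1/4}),$$
*where $T^0$ converges in distribution to $N(0,1)$.*

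*Proof.* Fix a fold $I_\ell$ and suppress $\ell$. The scores do not change when $w_j$ is replaced by $u_j$, so we make this replacement in $\widetilde S$. Define
$$S=\sum_{j\notin I_\ell}u_jY_j^*,\qquad S^0=\sum_{j\notin I_\ell\cup B}x_jZ_j,\qquad S^B=\sum_{j\in B\setminus I_\ell}u_jY_j^*.$$
Let $\widetilde e$, $e$ and $e^0$ be the directions of $\widetilde S$, $S$ and $S^0$. Put $z_i=\langle Y_i^*,e\rangle$ and $z_i^0=\langle Z_i,e^0\rangle$. Summing over all main folds, set $T^0=n^{-1/2}\sum_{i\notin B}\psi(z_i^0,x_i)$.

*Step 1: the direction $e$.* By (B.1),
$$S=S^0+n_0\vartheta+S^B+\varrho,\qquad\|\varrho\|\prec\sqrt n.\tag{C.2}$$
Here we used $\|Z\|\prec\sqrt n$, $\sum\eta_j^2\prec1$ and $\|\sum x_jf_j\|\prec\sqrt n$. Also, $\|S^B\|+n_0\|\vartheta\|\prec n^{3/4}$. Hence
$$\|S\|=\sqrt{n_0p}\,\{1+O_\prec(n^{-1/4})\},\qquad\|e-e^0\|\prec n^{-1/4},$$
$$\langle\vartheta,e\rangle=\sqrt{n_0/p}\,\|\vartheta\|^2+n_0^{-1}\sum_{j\in B\setminus I_\ell}u_ja_j+O_\prec(n^{-3/4})\prec n^{-1/2}.\tag{C.3}$$

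We also claim that $\|V^\top e\|\prec n^{-1/2}$. Write $S^B=Y_B^\top d_1+Z_B'^\top d_2$, where $d_1$ and $d_2$ do not depend on $Z'$. They satisfy $\|d_1\|+\|d_2\|\prec\sqrt k$ and $\|Y_B^\top d_1\|\prec n^{3/4}$. Splitting $V=(V-V^\circ)+V^\circ$ and using Lemma B.1 gives $\|V^\top S^B\|+n_0\|V^\top\vartheta\|\prec\sqrt n$. The same bound holds for $V^\top S^0$ and $V^\top\varrho$, which proves the claim.

*Step 2: clean rows.* The clean rows of $I_\ell$ are i.i.d. and independent of $(e,e^0)$. By (B.1) and Step 1,
$$z_i-\langle Z_i,e\rangle=x_i\langle\vartheta,e\rangle+f_i^\top V^\top e+\eta_i\langle Z_i,e\rangle+O_\prec(n^{-1}),$$
and $u_i-x_i=\eta_ix_i$. Both increments are $O_\prec(n^{-1/2})$.

Up to $O_\prec(n^{-1})$, $\eta_i$ is a centered function of the component of $Z_i$ orthogonal to $e$. That component and $f_i$ are independent of $(\langle Z_i,e\rangle,x_i)$. A Taylor expansion and Gaussian integration by parts therefore give
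$$\mathbb E\{\psi(z_i,u_i)\mid e,e^0\}=b\langle\vartheta,e\rangle+O_\prec(n^{-1}).$$
Exceptional events are negligible here, because the summands have second moments bounded by a power of $n$.

The variable $\psi(z_i^0,x_i)$ has conditional mean zero and differs from $\psi(z_i,u_i)$ by $O_\prec(n^{-1/4})$. Hoeffding's inequality, applied after truncation, yields
$$\sum_{i\in I_\ell\setminus B}\{\psi(z_i,u_i)-\psi(z_i^0,x_i)\}=Nb\langle\vartheta,e\rangle+O_\prec(n^{1/4}).$$
Sum over the folds using (C.3). Each outlier appears in $K-1$ of these sums. After division by $\sqrt n$, the clean rows contribute
$$T^0+b\delta_n+bn^{-1/2}\sum_{i\in B}u_ia_i+O_\prec(n^{-1/4}).$$

*Step 3: outlying rows.* Put $B_\ell=B\cap I_\ell$. Lemma B.2 gives $\|Y_{B_\ell}^*(S^B+\varrho)\|\prec n$. Given the marks and $Z'$, the vector $Y_{B_\ell}^*S^0/\sqrt{n_0p}$ is centered Gaussian, with covariance $I+O_\prec(n^{-1/4})$ in operator norm.

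By (C.2), $(z_i)_{i\in B_\ell}$ is therefore within Euclidean distance $O_\prec(1)$ of $(a_i+\zeta_i)_{i\in B_\ell}$, where the $\zeta_i$ are conditionally i.i.d. standard normal. The function $\psi(\cdot,u_i)$ has Lipschitz constant $O_\prec(1)$. Gaussian concentration gives
$$\sum_{i\in B_\ell}\psi(z_i,u_i)=\sum_{i\in B_\ell}\bar\psi(a_i,u_i)+O_\prec(\sqrt k).$$

*Step 4: estimation of $B$.* Let $\psi'=\partial_z\psi$, and put
$$U=\sum_{i\in I_\ell}\psi'(z_i,u_i)Y_i^*,\qquad U^0=\sum_{i\in I_\ell\setminus B}\psi'(z_i^0,x_i)Z_i.$$
Both have norm $O_\prec(n)$. To pass from $U$ to $U^0$, first drop the outliers. Next change each coefficient by $O_\prec(n^{-1/4})$. Finally use (B.1), noting that the $f_i$ are independent of the new coefficients. Each step costs $O_\prec(n^{3/4})$, so $\|U-U^0\|\prec n^{3/4}$.

For every row $j$,
$$|\langle Q_j,e^0\rangle|\prec1,\qquad|\langle Q_j,U^0\rangle|\prec n.$$
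For $j\in B$, this holds because $e^0$ and $U^0$ are rotation invariant and independent of $Q_j$. The same argument handles $Z_j'$. For clean $j$ it remains to consider $Z_j$, for which the first bound is immediate. For the second, condition on the other folds, the marks and the $z_i^0$. The components of the $Z_i$, $i\in I_\ell\setminus B$, orthogonal to $e^0$ are then independent Gaussian vectors. The component along $e^0$, the term $i=j$ and the sum over $i\ne j$ each contribute $O_\prec(n)$.

Since $|J|\le2k$ and $\|Q\|\prec\sqrt n$, we obtain
$$\|Q_Je\|\prec n^{1/4},\qquad\|Q_JU\|\prec n^{5/4}.\tag{C.4}$$

By Lemma B.2, $\widetilde S-S=Q^\top d$, where $d$ is supported on $J$ and $\|d\|\prec1$. Thus $\|\widetilde e-e\|\prec n^{-1/2}$, and (C.4) gives $\|\widetilde S\|-\|S\|\prec n^{1/4}$. It follows that
$$\langle U,\widetilde e-e\rangle=\frac{\langle QU,d\rangle}{\|\widetilde S\|}+\langle U,e\rangle\Big(\frac{\|S\|}{\|\widetilde S\|}-1\Big)\prec n^{1/4}.$$

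On $I_\ell$ we have $\widetilde z-z=Y^*(\widetilde e-e)+DQ\widetilde e$. Both terms have norm $O_\prec(1)$, and the second has at most $2k$ nonzero entries. Taylor's formula now gives
$$\sum_{i\in I_\ell}\{\psi(\widetilde z_i,u_i)-\psi(z_i,u_i)\}=\langle U,\widetilde e-e\rangle+O_\prec(\sqrt k)\prec n^{1/4}.$$
Steps 2–4 prove the expansion.

*Step 5: the law of $T^0$.* Write $\psi=\beta(x)z+\psi_2$, where $\beta(x)=\mathbb E\{\zeta\psi(\zeta,x)\}$. Condition on the marks, and put $\beta_i=\beta(x_i)$. Let $Z_{(\ell)}$ be the clean noise matrix of fold $\ell$. Let $E_\ell$ project onto the span of the vectors $(x_i)$ and $(\beta_i)$ of that fold. The vectors $e^0$ and the linear part of $T^0$ are functions of $\mathcal Z=(E_\ell Z_{(\ell)})_\ell$.

Add an independent $N(0,E_\ell)$ vector to $(I-E_\ell)Z_{(\ell)}e^0$ in each fold. This produces i.i.d. standard normal variables $\zeta_i$ that are independent of $\mathcal Z$. Within a fold, $(z_i^0-\zeta_i)$ lies in the range of $E_\ell$ and has norm $O_\prec(1)$. The variables $\psi_2'(\zeta_i,x_i)$ are independent and centered, so their projection onto that range is also $O_\prec(1)$. By Taylor's formula,
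$$\sum\psi_2(z_i^0,x_i)=\sum\psi_2(\zeta_i,x_i)+O_\prec(1).$$

Up to $o_{\mathbb P}(1)$, the linear part of $T^0$ is $(nn_0p)^{-1/2}\sum\beta_ix_j\langle Z_i,Z_j\rangle$, summed over clean $i$ and $j$ in different folds. This is a sum of $p-r$ i.i.d. centered Gaussian quadratic forms, which have bounded kurtosis. Its variance is $\mathbb E\beta^2+b^2+o_{\mathbb P}(1)$.

The linear part is conditionally independent of $n^{-1/2}\sum\psi_2(\zeta_i,x_i)$, whose variance is $\mathbb E\psi_2^2+o_{\mathbb P}(1)$. Lyapunov's theorem applies to their sum. The total variance is $\mathbb E\psi^2+b^2+o_{\mathbb P}(1)$, which tends to one. ∎

*Proof of Theorems 2.1 and 2.2.* It suffices to consider an arbitrary sequence of laws in $\mathcal M_0$ or $\mathcal M_1$. The second pilot fold has a fraction $O_\prec(n^{-1/2})$ of outliers, with weights at most $L^2$. By (B.1) and Hoeffding's inequality, $\widehat\gamma-\gamma$, $b_{\widehat\mu}-b_\mu$ and $v_{\widehat\mu}-v_\mu$ are $O_\prec(n^{-1/2})$, uniformly over the candidates $\varphi_j$.

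Apply Proposition C.1 to
$$\psi(z,x)=\widehat v^{-1/2}\{\widehat\varphi(z,\gamma x/\widehat\gamma)-\widehat b\,\gamma xz/\widehat\gamma\}.$$
For this function, $b=\widehat b/\sqrt{\widehat v}+O_\prec(n^{-1/2})$ and $\mathbb E\psi^2+b^2=1+O_\prec(n^{-1/2})$. The terms linear in $a_i$ cancel. With $\pi_n=n^{-1/2}\sum_{i\in B}\delta_{(\widehat x_i,a_i)}$, we obtain
$$T_n=T^0+d_n+o_{\mathbb P}(1),\qquad d_n=\widehat v^{-1/2}\Big\{\delta_n\widehat b+\int\overline{\widehat\varphi}\,d\pi_n\Big\}.$$
Under $H_0$, $\delta_n$ and all $a_i$ vanish, so $d_n=0$. This proves Theorem 2.1.

Under the alternative, (C.1) provides $t_n\in(0,1]$ such that $t_n\pi_n\in\overline{\mathcal P}(p/n)$ and $t_n\delta_n\to\delta$. Since $|\widehat b|\le\sqrt{\widehat v}$,
$$t_nd_n\ge\mathcal J_{\widehat\mu,p/n}(\widehat\varphi)-o_{\mathbb P}(1).$$
Each fixed $\varphi_j$ with $v_\mu(\varphi_j)>0$ is a candidate with probability tending to one. For such a function, $\mathcal J_{\widehat\mu,p/n}(\varphi_j)\to\mathcal J_{\mu,c}(\varphi_j)$ in probability. Density of $(\varphi_j)$ and Lemma A.1 give $t_nd_n\ge\Lambda_*-o_{\mathbb P}(1)$. As $\Lambda_*>0$ and $t_n\le1$, the same bound holds for $d_n$. This proves Theorem 2.2. ∎

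## Appendix D. Least favorable outliers

*Proof of Theorem 3.1.* Fix a regular $\pi$, with mass $|\pi|$, and fix $\delta_1>\delta$. Let $\Lambda_1^2$ be (A.1) with $\delta_1$ in place of $\delta$.

*Step 1: two mixtures.* Put each index in $B$ independently with probability $|\pi|/\sqrt n$. For $i\in B$, draw $(x_i,a_i)$ from $\pi/|\pi|$. Draw also an independent standard Gaussian vector $W_i$ in the orthogonal complement of the range of $A$. The outlier is $(W_i+W_i')/(\gamma x_i)$, where $W_i'$ is an independent copy of $\Pi Z+Af$. Let $\mathbb P_0$ be the resulting law when $\theta=0$.

The event
$$\mathcal E=\Big\{|B|\le k,\ \ \sum_Ba_i^2\le\delta_1\sqrt p,\ \ \Big|n^{-1/2}\sum_Bx_ia_i-M\Big|\le n^{-1/8}\Big\}$$
has probability tending to one. Put $\sigma^2=\delta_1/(n\sqrt p)$ and $\rho_i=1\{i\in B\}a_i/\sqrt{np}$. On $\mathcal E$ we have $\|\rho\|\le\sigma$. With a further independent Gaussian vector $W_0$, define
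$$\gamma\theta=\sum_{i\in B}\rho_iW_i+(\sigma^2-\|\rho\|^2)^{1/2}W_0.$$
Then $\theta\in\Theta_n$ with probability tending to one. Let $\mathbb P_1$ be the resulting sub-probability law on $\mathcal E$. Up to mass $o(1)$, $\mathbb P_0$ and $\mathbb P_1$ are mixtures of null and alternative laws with the given loadings.

*Step 2: the likelihood ratio.* Reveal all the marks. The components of $\gamma x_iX_i$ in the range of $A$ carry no information. The remaining components form an $n\times(p-r)$ matrix, which is standard Gaussian under $\mathbb P_0$. Under $\mathbb P_1$, given the marks, $B$ and $(a_i)$, its columns are independent $N(0,I+\Delta)$, where
$$\Delta=gh^\top+hg^\top,\qquad g_i=x_i1\{i\notin B\},\qquad h=\sigma^2g/2+\rho.$$

Restrict $\mathbb P_1$ further to an event of probability tending to one, depending only on the marks, on which
$$\frac1n\sum_ix_i^2=1+o(1),\qquad\frac1n\sum_i\iint(e^{aa'}-1)\,d\pi_{x_i}d\pi_{x_i}=\mathbb Eq_\pi^2+o(1).\tag{D.1}$$
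Then $\|\Delta\|=O(n^{-1/4})$. Let $\mathcal L=d\mathbb P_1/d\mathbb P_0$.

*Step 3: its second moment.* Given the marks, let $(B',a')$ be an independent copy of $(B,a)$. Gaussian integration gives, on the event (D.1),
$$\mathbb E_0(\mathcal L^2\mid\text{marks})=\mathbb E\{1_{\mathcal E}1_{\mathcal E'}\det(I-\Delta\Delta')^{-(p-r)/2}\mid\text{marks}\}.$$
Both matrices have rank at most two, and
$$\det(I-\Delta\Delta')=1-\operatorname{tr}\Delta\Delta'+\big[\det\{(g,h)^\top(g',h')\}\big]^2\ge1-\operatorname{tr}\Delta\Delta'.$$

Let $\epsilon_n$ denote terms that are uniformly $o(1)(1+|B\cap B'|)$. On $\mathcal E\cap\mathcal E'$ we have $\langle g,g'\rangle=n\{1+o(1)\}$. The quantities $\sqrt p\langle g,h'\rangle$ and $\sqrt p\langle h,g'\rangle$ are bounded, and both equal $\delta_1/2+M+\epsilon_n$. Furthermore,
$$np\langle h,h'\rangle=\delta_1^2/4+\delta_1M+\sum_{B\cap B'}a_ia_i'+\epsilon_n.$$
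Since $\operatorname{tr}\Delta\Delta'=2\langle g,g'\rangle\langle h,h'\rangle+2\langle g,h'\rangle\langle h,g'\rangle=O(n^{-1/2})$, it follows that
$$-\frac{p-r}2\log\det(I-\Delta\Delta')\le\frac{\delta_1^2}2+2\delta_1M+M^2+\sum_{B\cap B'}a_ia_i'+\epsilon_n.$$

Given the marks, the indices are independent. Index $i$ belongs to $B$ with shift in $da$ with probability $\pi_{x_i}(da)/\{\sqrt n-|\pi|+m_0(x_i)\}$. Hence the conditional expectation of $\exp(\sum_{B\cap B'}a_ia_i'+\epsilon_n)$ is at most
$$e^{o(1)}\prod_i\Big\{1+\frac1n\iint(e^{aa'}-1)\,d\pi_{x_i}d\pi_{x_i}+o(n^{-1})\Big\}.$$
By (D.1) and (A.1),
$$\limsup_n\mathbb E_0\mathcal L^2\le e^{\Lambda_1^2}.\tag{D.2}$$

*Step 4: exact power.* Include the randomization of $T_n$ in the sample space. Put $\lambda(t)=\exp(\Lambda_*t-\Lambda_*^2/2)$ and $\lambda_m=\min(\lambda,m)$. The function $\lambda_m$ is bounded, continuous and nondecreasing. Theorem 2.2 therefore gives
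$$\liminf_n\mathbb E_0\{\mathcal L\lambda_m(T_n)\}\ge\mathbb E\lambda_m(\zeta+\Lambda_*)=\mathbb E\{\lambda(\zeta)\lambda_m(\zeta)\}.$$
Combining this with Theorem 2.1 and (D.2), we obtain
$$\limsup_{m\to\infty}\limsup_n\mathbb E_0\{\mathcal L-\lambda_m(T_n)\}^2\le e^{\Lambda_1^2}-e^{\Lambda_*^2}.$$

Let $s=\lambda(z_{1-\alpha})$. Every test satisfies
$$\mathbb E_0\{\lambda_m(T_n)\mathcal T_n\}\le s\,\mathbb E_0\mathcal T_n+\mathbb E_0\{\lambda_m(T_n)-s\}_+.$$
The upper limit of the right side is at most $s\alpha+\mathbb E\{\lambda(\zeta)-s\}_+=\Phi(\Lambda_*-z_{1-\alpha})$. By the Cauchy–Schwarz inequality,
$$\limsup_n\mathbb E_1\mathcal T_n\le\Phi(\Lambda_*-z_{1-\alpha})+(e^{\Lambda_1^2}-e^{\Lambda_*^2})^{1/2}.$$
The worst-case power is at most $\mathbb E_1\mathcal T_n+o(1)$. Let $\delta_1\downarrow\delta$, and let $\Lambda(\pi)\downarrow\Lambda_*$ along regular measures, as Lemma A.1 permits. ∎
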